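# A Short Proof of Optimality for Best-Mean Estimation in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of estimating the largest mean of a multi-armed bandit to precision $\varepsilon$ with confidence $1-\delta$. Osogami, Honda, and Komiyama showed that its asymptotic sample complexity is $2R^2f(\boldsymbol\mu)\log(1/\delta)$, where $f$ is the value of a non-convex program, and that their algorithm EllipsoidEst attains it. We give a short, self-contained proof of this result for the same algorithm. The main step is a coordinatewise comparison of two vectors, which yields a deterministic two-sided bound on the stopping time. The strong law of large numbers then gives the limit, for all reward distributions with finite means. The lower bound follows from a change of measure over a finite grid, without a minimax theorem.

## 1 Introduction

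A system that will be deployed in several environments is often judged by one number, such as its largest expected loss. When tests are expensive, this number should be estimated from as few of them as possible. In a multi-armed bandit, the task is called best-mean estimation.

Osogami, Honda, and Komiyama [12] determined its asymptotic cost. Their main theorem states that the expected stopping time of their algorithm, EllipsoidEst, is asymptotic to $2R^2f(\boldsymbol\mu)\log(1/\delta)$ [12, Theorem 6]. Two companion results make this an optimality statement. The algorithm errs with probability at most $\delta$ [12, Theorem 4], and on Gaussian arms no correct algorithm has a smaller constant [12, Theorem 1]. The obstacle is that the optimal allocation of samples can jump as the means vary, while the algorithm commits to an allocation computed from estimates.

We reprove all three results. Our observation is that the algorithm is monotone in the gaps between its highest upper confidence bound (UCB) and its estimated means. If every current gap is at most the planned gap, then the algorithm has already changed phase and every arm but one has its planned share of samples. It stops if that last arm has its share too. Hence a UCB pull is possible only while some gap exceeds its planned value, and this bounds the number of pulls of every arm.

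Beyond elementary probability, we use only the strong law of large numbers and, for correctness, Ville's inequality. No bandit result is used without proof. One symbol in the pseudocode of [12] must be read as in that paper's analysis (Remark 1).

## 2 Related work

The algorithm, the program defining $f$, and the three results are due to [12], which contains the only analysis of EllipsoidEst that we know. Our Lemmas 3 and 6 are shortened forms of parts of its Lemmas 2 and 11. Our Lemma 4 is its Lemma 3, proved by the method of mixtures as in [1].

The lower bound in [12] is a reduction to a theorem of Degenne and Koolen [3] on finitely many correct answers. That theorem builds on [6] and is proved through a game equilibrium. Poiani, Bernasconi, and Celli [13] extend it to infinite answer sets, including best-mean estimation on a compact domain. They attain the bound with a variant of Track-and-Stop [5], using continuity properties of the optimal allocations. Their upper bound does not concern EllipsoidEst.

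Several of our tools are standard. Truncating a likelihood ratio in a change of measure goes back to Chernoff [2] and Lai and Robbins [10]. The two kinds of closest alternative for an extreme mean appear in [7, 8]. The Lipschitz argument in Lemma 2 is used for single-answer problems by Tuynman and Degenne [14, Lemma C.4]. Strong laws and last-pull arguments for UCB appear in [4, 9]. What we add is the comparison in Lemma 7, the resulting bound in Lemma 8, and a direct route to the lower bound.

## 3 Settings

There are $K$ arms with finite means $\boldsymbol\mu=(\mu_i)_{i\in[K]}$. The $n$-th pull of arm $i$ returns $X_{i,n}$. These variables are independent, and identically distributed for each arm. We use the same reward table $(X_{i,n})$ for every $\delta\in(0,1)$; see [11, Section 4.6] for this model. Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds, and let $Z_{i,n}:=\sum_{s\le n}(X_{i,s}-\mu_i)$.

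Fix $\varepsilon,R,S>0$. The rewards are *$R$-sub-Gaussian* if $\mathbb E\,e^{\xi(X_{i,1}-\mu_i)}\le e^{R^2\xi^2/2}$ for all $i$ and $\xi\in\mathbb R$. This is the form of the assumption that [12] uses through [1].

For $\mathbf m\in\mathbb R^K$, write $m^\star:=\max_i m_i$. An algorithm stops at a time $\tau$ and outputs $\hat\theta$. It is *$\delta$-correct* on an instance if $\mathbb P(\tau<\infty,\ |\hat\theta-\mu^\star|>\varepsilon)\le\delta$.

For $\mathbf r\in[0,\infty)^K$, let $\|\mathbf x\|_{\mathbf r}^2:=\sum_i r_ix_i^2$, and let $\operatorname{dist}_{\mathbf r}$ be the distance in this seminorm. We write $\Sigma$ for the set of probability vectors on $[K]$, and $\mathbf 1$ for the all-one vector. Inequalities between vectors are coordinatewise, $\vee$ and $\wedge$ denote maximum and minimum, and $x_+:=x\vee0$.

## 4 Sample complexity lower bound

For $\mathbf m\in\mathbb R^K$, let $f(\mathbf m)$ be the value of

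$$
\text{(P1)}\qquad \min_{\mathbf r\ge0,\;U}\ \sum_i r_i
\quad\text{s.t.}\quad
r_i(U-m_i)_+^2\ge1\ \ \forall i,\qquad
\sum_i r_i(m_i-U+2\varepsilon)_+^2\ge1 .
$$

The constraints force $U\in(m^\star,m^\star+2\varepsilon)$, and $U=m^\star+\varepsilon$ with $r_i=\varepsilon^{-2}$ is feasible. Hence $1/(4\varepsilon^2)\le f(\mathbf m)\le K/\varepsilon^2$.

**Theorem 1 (Lower bound).** *Let the rewards be Gaussian with variance $R^2$. For each $\delta$, take an algorithm that is $\delta$-correct for all mean vectors in $[-S,S]^K$. If $\boldsymbol\mu\in[-S,S]^K$ and $|\mu^\star|+2\varepsilon<S$, then*

$$
\liminf_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\mu}[\tau]}{\log(1/\delta)}\ge2R^2f(\boldsymbol\mu).\tag{1}
$$

*In particular, algorithms that are $\delta$-correct for all mean vectors satisfy (1) at every $\boldsymbol\mu\in\mathbb R^K$.*

The last sentence, obtained by taking $S$ large, is [12, Theorem 1]. Some margin is necessary in the bounded case, since for $S\le\varepsilon$ the output $0$ is always correct.

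The proof reads (P1) as a statement about distances. Let $\operatorname{Alt}(U):=\{\boldsymbol\nu\in\mathbb R^K:\nu^\star\notin(U-2\varepsilon,U)\}$ and $\rho(\mathbf m):=f(\mathbf m)^{-1/2}$.

**Lemma 2.** *A pair $(\mathbf r,U)$ is feasible for $\mathbf m$ if and only if $\operatorname{dist}_{\mathbf r}(\mathbf m,\operatorname{Alt}(U))\ge1$. Moreover,*

$$
\rho(\mathbf m)=\sup_{\mathbf w\in\Sigma,\;U\in\mathbb R}\operatorname{dist}_{\mathbf w}(\mathbf m,\operatorname{Alt}(U)),
\qquad
|\rho(\mathbf m)-\rho(\mathbf m')|\le\|\mathbf m-\mathbf m'\|_\infty .\tag{2}
$$

*Proof.* A vector lies in $\operatorname{Alt}(U)$ exactly when some coordinate is at least $U$ or all are at most $U-2\varepsilon$. A closest such vector to $\mathbf m$ therefore either raises one coordinate to $m_i\vee U$ or caps all coordinates at $U-2\varepsilon$. The squared distances to these $K+1$ candidates are the left-hand sides of the constraints, which proves the first claim.

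Thus, for $\mathbf w\in\Sigma$, the pair $(s\mathbf w,U)$ is feasible exactly when $s\operatorname{dist}_{\mathbf w}(\mathbf m,\operatorname{Alt}(U))^2\ge1$. This gives the formula for $\rho$. Each distance in that formula is 1-Lipschitz in $\mathbf m$, because $\|\cdot\|_{\mathbf w}\le\|\cdot\|_\infty$. □

By (2), whatever proportions an algorithm samples and whatever it outputs, the output is wrong for some instance within distance about $\rho(\boldsymbol\mu)$. In Appendix A.1 we choose that instance from a fixed finite grid *after* the algorithm stops. The choice costs only a constant factor in a union bound.

The algorithm also uses the shape of a solution of (P1). For $\mathbf d\in(0,\infty)^K$ with sorted coordinates $d_{(1)}\le\dots\le d_{(K)}$, define

$$
h_1(\mathbf d):=\sum_i\frac{(2\varepsilon-d_i)_+^2}{d_i^2},\qquad
h_2(\mathbf d):=\sum_{j\ge2}\frac{(2\varepsilon-d_{(1)})_+^3}{d_{(j)}^3},\qquad
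h:=h_1\vee h_2 .\tag{3}
$$

Sorting preserves coordinatewise order, so $h$ is nonincreasing in each coordinate. It vanishes when $d_{(1)}\ge2\varepsilon$.

**Lemma 3.** *Fix $\mathbf m$ and $k\in\operatorname{argmax}_i m_i$. For $U\in(m^\star,m^\star+2\varepsilon)$, put $\mathbf d=U\mathbf 1-\mathbf m$.*

*(i) With $U$ fixed, (P1) is solved by*

$$
r_i(U)=\frac1{d_i^2}\quad(i\ne k),\qquad
r_k(U)=\frac1{d_k^2}+\frac{(1-h_1(\mathbf d))_+}{(2\varepsilon-d_k)^2}.\tag{4}
$$

*(ii) The function $F(U):=\sum_i r_i(U)$ attains its minimum $f(\mathbf m)$, and every minimizer satisfies $h_1(\mathbf d)\le1\le h(\mathbf d)$.*

The proof is in Appendix A.2. A *plan* for $\mathbf m$ is a triple $(k,V,\mathbf r)$, where $k\in\operatorname{argmax}_i m_i$, the level $V$ minimizes $F$, and $\mathbf r=\mathbf r(V)$. Plans need not be unique.

## 5 The ellipsoid-based algorithm

Fix $\lambda>0$ and put $b:=2R^2\log(1/\delta)$. The estimates are $\hat\mu_{i,n}:=(n+\lambda)^{-1}\sum_{s\le n}X_{i,s}$ and $\hat\mu_i(t):=\hat\mu_{i,N_i(t)}$. The threshold is

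$$
\beta(t):=b+\sum_i\left(R^2\log\Big(1+\frac{N_i(t)}\lambda\Big)+\frac{\lambda S^2N_i(t)}{N_i(t)+\lambda}\right),\tag{5}
$$

which is nondecreasing in $t$ and at least $b$. Once every arm has been pulled, the highest UCB and the gap vector are

$$
U(t):=\max_i\Big\{\hat\mu_i(t)+\sqrt{\beta(t)/N_i(t)}\Big\},\qquad
\mathbf d(t):=U(t)\mathbf 1-\hat{\boldsymbol\mu}(t).
$$

By construction, $d_i(t)>0$ and

$$
N_i(t)\,d_i(t)^2\ge\beta(t)\quad\text{for all }i,\text{ with equality if arm }i\text{ attains }U(t).\tag{6}
$$

**Algorithm 1 (EllipsoidEst [12]).** Pull each arm once. Then, for $t=K,K+1,\dots$, do the following, breaking ties arbitrarily.

1. Stop with $\tau=t$ and output $\hat\theta=U(t)-\varepsilon$ if
$$\sum_iN_i(t)\,(2\varepsilon-d_i(t))_+^2\ge\beta(t).\tag{7}$$
2. If no plan is stored and $h(\mathbf d(t))\ge1$, store a plan $(k,V,\mathbf r)$ for $\hat{\boldsymbol\mu}(t)$. This starts Phase 2.
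3. If a plan is stored and $N_k(t)\le r_k\beta(t)$, pull arm $k$ in round $t+1$ (a *forced pull*). Otherwise pull an arm attaining $U(t)$ (a *UCB pull*).

**Remark 1.** The paper [12] uses the increasing functions $\underline g=1-h_1$ and $\overline g=(1-h_2)/(2\varepsilon-d_{(1)})^3$ of $U$, which change sign at $\underline U$ and $\overline U$. In that notation, Lemma 3(ii) says $V\in[\underline U,\underline U\vee\overline U]$, where (4) agrees with [12, Eq. (8)]. So our plans are the ones computed there.

The test in Step 2 is $U(t)\le\underline U\vee\overline U$, as stated in the proof of [12, Lemma 12]. Equivalently, it is $\underline g\wedge\overline g\le0$. The pseudocode in [12] prints $\underline g\vee\overline g\le0$. This must be a misprint: Appendix A.5 shows that it would disable Phase 2 and make the main theorem false.

Together, (6) and (7) say that

$$
\big(\mathbf N(\tau)/\beta(\tau),\,U(\tau)\big)\ \text{is feasible for }\hat{\boldsymbol\mu}(\tau).\tag{8}
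$$

Correctness then follows from the confidence ellipsoid, which is derived in Appendix A.3.

**Lemma 4.** *Let the rewards be $R$-sub-Gaussian with $\|\boldsymbol\mu\|_\infty\le S$. With probability at least $1-\delta$, we have $\|\hat{\boldsymbol\mu}(t)-\boldsymbol\mu\|_{\mathbf N(t)}^2<\beta(t)$ in every round $t$.*

**Theorem 5 (Correctness).** *Under the assumptions of Lemma 4, EllipsoidEst stops and satisfies $|\hat\theta-\mu^\star|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* The algorithm always stops, by Lemma 6 below. By (8) and Lemma 2, every $\boldsymbol\nu\in\operatorname{Alt}(U(\tau))$ has $\|\hat{\boldsymbol\mu}(\tau)-\boldsymbol\nu\|^2_{\mathbf N(\tau)}\ge\beta(\tau)$. On the event of Lemma 4, therefore, $\mu^\star\in(U(\tau)-2\varepsilon,U(\tau))$. □

## 6 Sample complexity analysis

The three lemmas of this section are deterministic statements about a fixed reward table. Lemmas 6 and 8 are proved in Appendix A.4. We begin with a crude bound.

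**Lemma 6.** *There is a constant $C=C(K,R,S,\varepsilon,\lambda)$ such that every run satisfies $\tau\le C(1+b)$ and $b\le\beta(\tau)\le b+C\log(2+b)$.*

Let $\sigma\le\tau$ be the first time at which the test in Step 1 or Step 2 succeeds, and put $\mathbf m:=\hat{\boldsymbol\mu}(\sigma)$. If $\sigma<\tau$, let $(k,V,\mathbf r)$ be the stored plan. If $\sigma=\tau$, Phase 2 never starts, and we take any plan for $\mathbf m$. In both cases, the *planned gaps* are $\mathbf e:=V\mathbf 1-\mathbf m$.

**Lemma 7 (Comparison).** *If $K\le t<\tau$ and round $t+1$ is a UCB pull, then $d_j(t)>e_j$ for some arm $j$.*

*Proof.* Suppose that $\mathbf d(t)\le\mathbf e$. Then $h(\mathbf d(t))\ge h(\mathbf e)\ge1$ by Lemma 3, so the plan has been stored by time $t$. Since the pull is not forced, $N_k(t)>r_k\beta(t)$. For $j\ne k$, (6) and (4) give $N_j(t)\ge\beta(t)/e_j^2=r_j\beta(t)$. As the plan is feasible,

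$$
\sum_jN_j(t)(2\varepsilon-d_j(t))_+^2\ \ge\ \beta(t)\sum_jr_j(2\varepsilon-e_j)_+^2\ \ge\ \beta(t).
$$

So the algorithm stops at time $t$, a contradiction. □

The coordinates of $\mathbf d(t)-\mathbf e$ agree up to estimation error. Lemma 7 thus says that, at a UCB pull, no gap is much below its planned value. To measure the error, set

$$
B:=2\varepsilon+2\sup_{i,n}|\hat\mu_{i,n}|,\qquad
\eta:=\sup\big\{|\hat\mu_{i,n}-\mu_i|:\ i\in[K],\ n\ge b/(2B)^2\big\}.\tag{9}
$$

Applying Lemma 7 at the last pull of each arm gives the upper bound below, and (8) gives the lower bound.

**Lemma 8 (Stopping time).** *If $B<\infty$ and $5\eta<\rho(\boldsymbol\mu)$, then*

$$
\frac{\beta(\tau)}{(\rho(\boldsymbol\mu)+\eta)^2}\ \le\ \tau\ \le\ K+\frac{\beta(\tau)}{(\rho(\boldsymbol\mu)-5\eta)^2}.\tag{10}
$$

**Theorem 9 (Main theorem).** *For all reward distributions with finite means, EllipsoidEst satisfies*

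$$
\lim_{\delta\downarrow0}\frac{\mathbb E[\tau]}{\log(1/\delta)}=2R^2f(\boldsymbol\mu),
$$

*and $\tau/\log(1/\delta)$ converges almost surely to the same limit.*

*Proof.* By the strong law, almost surely $\hat\mu_{i,n}\to\mu_i$ for all $i$. On this event $B$ is finite. Since $B$ does not depend on $\delta$, we have $\eta\to0$ as $\delta\downarrow0$. Lemmas 6 and 8 give $\tau/b\to\rho(\boldsymbol\mu)^{-2}=f(\boldsymbol\mu)$. Finally, $\tau/b\le2C$ for $b\ge1$, so bounded convergence applies. □

## 7 Discussion

The table shows where the proof has become simpler.

| Step | In [12] | Here |
|---|---|---|
| Lower bound | Reduction to bins, then the equilibrium-based theorem of [3] | A change of measure over a finite grid |
| Cost of planning from estimates | Term-by-term perturbation of the solution (its Lemma 10) | The triangle inequality in (2) |
| Reaching the stopping rule | Two auxiliary minimization problems (its Lemma 13) | The comparison $\mathbf d(t)\le\mathbf e$ |
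| Estimation error | A shrunken ellipsoid, its failure probability, and a tuned radius (its Lemmas 5, 12, 14) | The strong law |

Theorem 9 also covers more. In [12], the lower limit for EllipsoidEst comes from the Gaussian lower bound, whereas (10) gives both limits for all integrable rewards. Sub-Gaussianity and the bound $S$ matter only for correctness.

As in [12], the one-dimensional minimization defining a plan is taken to be exact. We do not rederive the explicit finite-$\delta$ bound on $\mathbb E[\tau]$ in [12, Lemma 5], an intermediate step that our proof does not need.

## 8 Conclusion

The asymptotic optimality of EllipsoidEst rests on two facts: its rules are monotone in the gap vector, and $f^{-1/2}$ is a supremum of distances. The first compares a run with its own plan. The second compares the cost of that plan with $f(\boldsymbol\mu)$. Neither is affected by the non-convexity of (P1).

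## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

[2] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3):755–770, 1959.

[3] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. In *Advances in Neural Information Processing Systems*, 2019.

[4] L. Fan and P. W. Glynn. The typical behavior of bandit algorithms, 2022. arXiv:2210.05660.

[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016.

[6] A. Garivier and E. Kaufmann. Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. *Sequential Analysis*, 40(1), 2021.

[7] E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Machine Learning Research*, 22(246):1–44, 2021.

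[8] E. Kaufmann, W. M. Koolen, and A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. In *Advances in Neural Information Processing Systems*, 2018.

[9] K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm, 2024. arXiv:2408.04595.

[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] T. Osogami, J. Honda, and J. Komiyama. Optimal estimation of the best mean in multi-armed bandits. In *Advances in Neural Information Processing Systems*, 2025.

[13] R. Poiani, M. Bernasconi, and A. Celli. Pure exploration with infinite answers. In *International Conference on Artificial Intelligence and Statistics*, 2026. arXiv:2505.22473.

[14] A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration, 2025. arXiv:2502.01425.

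## A Proofs

### A.1 Analysis of the lower bound

*Proof of Theorem 1.* Write $\rho=\rho(\boldsymbol\mu)$, fix $0<c<2R^2/\rho^2$, and put $T=c\log(1/\delta)$. It suffices to show that $\mathbb P_{\boldsymbol\mu}(\tau\le T)\to0$. Choose $\gamma>0$ so small that $|\mu^\star|+2\varepsilon+\gamma\le S$ and

$$
\kappa:=c\left(\frac{(\rho+2\gamma)^2}{2R^2}+\gamma\right)<1 .
$$

Fix a finite set $G\subset[-S,S]^K$ such that every point of the cube is at sup-norm distance less than $\gamma$ from $G$.

Suppose that $\tau\le T$ and $|\hat\theta-\mu^\star|\le\varepsilon$. Write $\mathbf N(\tau)=\tau\mathbf w$ with $\mathbf w\in\Sigma$, and put $U=\hat\theta+\varepsilon\in[\mu^\star,\mu^\star+2\varepsilon]$. By Lemma 2 and its proof, either raising some coordinate of $\boldsymbol\mu$ to $U$, or capping all coordinates at $U-2\varepsilon$, moves $\boldsymbol\mu$ by at most $\rho$ in $\|\cdot\|_{\mathbf w}$. Use the level $U+\gamma$ or $U-2\varepsilon-\gamma$ instead. The result lies in the cube, and a nearest point $\boldsymbol\nu\in G$ satisfies

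$$
|\hat\theta-\nu^\star|>\varepsilon,\qquad\|\boldsymbol\nu-\boldsymbol\mu\|_{\mathbf w}\le\rho+2\gamma .\tag{11}
$$

The log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\nu$ at time $\tau$ is

$$
\ell_{\boldsymbol\nu}=\frac{\tau\|\boldsymbol\nu-\boldsymbol\mu\|_{\mathbf w}^2}{2R^2}+\frac1{R^2}\sum_i(\mu_i-\nu_i)Z_{i,N_i(\tau)} .
$$

The strong law gives $\max_{n\le T}|Z_{i,n}|/T\to0$ almost surely under $\boldsymbol\mu$. Hence, outside an event of probability $o(1)$, the second term is at most $\gamma T$ for all $\boldsymbol\nu\in G$. The point in (11) then has $\ell_{\boldsymbol\nu}\le\kappa\log(1/\delta)$.

So, apart from an event of probability $\delta+o(1)$, the event $\{\tau\le T\}$ is covered by the events

$$
E_{\boldsymbol\nu}:=\{\tau\le T,\ |\hat\theta-\nu^\star|>\varepsilon,\ \ell_{\boldsymbol\nu}\le\kappa\log(1/\delta)\},\qquad\boldsymbol\nu\in G.
$$

Each is determined by the run up to time $\tau$. Changing measure and using correctness at $\boldsymbol\nu$,

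$$
\mathbb P_{\boldsymbol\mu}(E_{\boldsymbol\nu})=\mathbb E_{\boldsymbol\nu}\big[e^{\ell_{\boldsymbol\nu}};E_{\boldsymbol\nu}\big]\le\delta^{-\kappa}\,\mathbb P_{\boldsymbol\nu}(E_{\boldsymbol\nu})\le\delta^{1-\kappa}.
$$

Therefore $\mathbb P_{\boldsymbol\mu}(\tau\le T)\le\delta+o(1)+|G|\delta^{1-\kappa}\to0$. □

### A.2 Analysis of the optimization problem

*Proof of Lemma 3.* Put $a_i=(2\varepsilon-d_i)_+$, so that $a_k=\max_ia_i>0$.

(i) With $r_i=d_i^{-2}+s_i$, the constraints become $s_i\ge0$ and $\sum_is_ia_i^2\ge1-h_1(\mathbf d)$. It is cheapest to put all of $\mathbf s$ on arm $k$, which gives (4).

(ii) The function $F$ is continuous and tends to infinity at both ends of its interval, so it attains its minimum. By (i), this minimum is $f(\mathbf m)$. Near a point with $h_1>1$, we have $F=\sum_id_i^{-2}$, which is strictly decreasing. Near a point with $h<1$, we have

$$
F=a_k^{-2}+\sum_{i\ne k}c_id_i^{-2},\qquad
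c_i:=1-\frac{a_i^2}{a_k^2}=1-\Big(1-\frac{m_k-m_i}{a_k}\Big)_+^2 .
$$

Each $c_i$ lies in $[0,1]$ and is differentiable and nondecreasing in $U$. Hence

$$
F'\ge2a_k^{-3}-2\sum_{i\ne k}d_i^{-3}=2a_k^{-3}(1-h_2)>0 .
$$

Neither kind of point is a minimizer. □

### A.3 Analysis of the confidence ellipsoid

We use Ville's inequality: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$.

*Proof of Lemma 4.* Abbreviate $N_i=N_i(t)$, $Z_i=Z_{i,N_i(t)}$, and $\hat\mu_i=\hat\mu_i(t)$. For each $\boldsymbol\xi\in\mathbb R^K$, the process $\exp\sum_i(\xi_iZ_i-R^2\xi_i^2N_i/2)$ is a supermartingale starting at 1. So is its average over independent $\xi_i\sim\mathcal N(0,1/(\lambda R^2))$, namely

$$
M_t=\prod_i\Big(1+\frac{N_i}\lambda\Big)^{-1/2}\exp\frac{Z_i^2}{2R^2(N_i+\lambda)} .
$$

By Ville's inequality, with probability at least $1-\delta$, for all $t$,

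$$
\sum_i\frac{Z_i^2}{N_i+\lambda}<b+R^2\sum_i\log\Big(1+\frac{N_i}\lambda\Big).
$$

Expanding the square of $Z_i=(N_i+\lambda)\hat\mu_i-N_i\mu_i$ gives

$$
N_i(\hat\mu_i-\mu_i)^2=\frac{Z_i^2}{N_i+\lambda}+\frac{\lambda\mu_i^2N_i}{N_i+\lambda}-\lambda\hat\mu_i^2 .
$$

Sum over $i$, drop the last term, and use $\mu_i^2\le S^2$. □

### A.4 Analysis of the stopping time

*Proof of Lemma 6.* Suppose that arm $i$ is pulled in round $s+1$, where $s\ge K$. If the pull is forced, then $N_i(s)\le r_k\beta(s)\le K\beta(s)/\varepsilon^2$. If it is a UCB pull, the failure of (7) and the equality in (6) give $(2\varepsilon-d_i(s))_+<d_i(s)$. Hence $d_i(s)>\varepsilon$ and $N_i(s)<\beta(s)/\varepsilon^2$.

At most one arm receives forced pulls, so every round $t$ that the algorithm reaches satisfies

$$
t\le K+\frac{2K}{\varepsilon^2}\beta(t),\qquad
\beta(t)\le b+KR^2\log(1+t/\lambda)+K\lambda S^2 .
$$

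Since $\log(1+t/\lambda)=o(t)$, both claims follow. □

*Proof of Lemma 8.* We first note that, for $K\le t\le\tau$,

$$
\min_id_i(t)\le B\quad\Longrightarrow\quad\|\hat{\boldsymbol\mu}(t)-\boldsymbol\mu\|_\infty\le\eta .\tag{12}
$$

Indeed, any two gaps differ by at most $B$. So all gaps are at most $2B$, and (6) gives $N_j(t)\ge b/(2B)^2$ for all $j$.

The tests in Steps 1 and 2 each require a gap below $2\varepsilon$, so (12) applies at both $\sigma$ and $\tau$. By (8) and (2),

$$
\tau\ge\beta(\tau)f(\hat{\boldsymbol\mu}(\tau))\ge\beta(\tau)/(\rho(\boldsymbol\mu)+\eta)^2,
$$

which is the lower bound in (10). Likewise, $\rho(\mathbf m)\ge\rho(\boldsymbol\mu)-\eta>4\eta$.

For the upper bound, fix an arm $i$, and let $t+1$ be the round of its last pull. We claim that

$$
N_i(\tau)-1=N_i(t)\le\frac{r_i\,\beta(\tau)}{(1-4\eta/\rho(\mathbf m))^2}.\tag{13}
$$

This is immediate for an initial or forced pull. For a UCB pull, we show that $d_i(t)\ge e_i-4\eta$. We may assume $d_i(t)<e_i$. As $e_i\le B$, (12) applies at $t$ and gives $\|\hat{\boldsymbol\mu}(t)-\mathbf m\|_\infty\le2\eta$. The coordinates of

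$$
\mathbf d(t)-\mathbf e=(U(t)-V)\mathbf 1+\mathbf m-\hat{\boldsymbol\mu}(t)
$$

therefore differ from one another by at most $4\eta$. One of them is positive by Lemma 7, so $d_i(t)\ge e_i-4\eta$.

The plan is feasible and $r_i\le f(\mathbf m)$, so $e_i\ge r_i^{-1/2}\ge\rho(\mathbf m)$. With the equality in (6), we obtain

$$
\sqrt{\beta(t)/N_i(t)}=d_i(t)\ge r_i^{-1/2}-4\eta\ge r_i^{-1/2}\big(1-4\eta/\rho(\mathbf m)\big),
$$

which proves (13). Summing (13) over $i$, with $\sum_ir_i=\rho(\mathbf m)^{-2}$, yields

$$
\tau-K\le\frac{\beta(\tau)}{(\rho(\mathbf m)-4\eta)^2}\le\frac{\beta(\tau)}{(\rho(\boldsymbol\mu)-5\eta)^2}.\qquad\square
$$

### A.5 The printed switching test

This subsection only justifies Remark 1. The printed test is $h_1\wedge h_2\ge1$. By (6), $h_1(\mathbf d(t))\ge1$ implies (7), which is checked first. With that test, Phase 2 would never start.

Take $K=28$, $\varepsilon=1$, and $\boldsymbol\mu=(0,-1,\dots,-1)$. The proofs of Lemma 6 and (12) still apply. They give $N_i(\tau)\le1+\beta(\tau)$, $\beta(\tau)/b\to1$, and $\hat{\boldsymbol\mu}(\tau)\to\boldsymbol\mu$ almost surely. The pairs in (8) are thus bounded as $\delta\downarrow0$, and each limit point $(\mathbf r,U)$ is feasible for $\boldsymbol\mu$ with $r_1\le1$.

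The first constraint of (P1) forces $U\ge1$. The second then reads $r_1(2-U)_+^2\ge1$, so $U=1$. Hence $\sum_ir_i\ge1+27/4$, and Fatou's lemma gives $\liminf\mathbb E[\tau]/b\ge31/4$. However, $U=5/4$, $r_1=16/9$, and $r_i=16/81$ for $i>1$ is feasible, so $f(\boldsymbol\mu)\le64/9<31/4$.
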